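\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Cooperation Threshold in the\\ Repeated Prisoner's Dilemma with State Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When memory is costly, the threats that support cooperation may not be worth keeping. Consider the infinitely repeated Prisoner's Dilemma with $T>R>P>S$ and $2R>T+S$, in which each player chooses a deterministic finite automaton and receives the long-run average payoff less a common charge per state. Muhammad and Joseph determined the largest charge at which eventual mutual cooperation is a Nash equilibrium outcome. Their proof rests on the structure theorem of Abreu and Rubinstein. We give a short, self-contained proof, which examines only a shortest input that leads the smaller automaton to cooperate. Separately, we extend the method to obtain their two conjectured thresholds, above which mutual defection is the only Nash or semi-perfect outcome in this model.
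\end{abstract}

\section{Introduction and Motivation}

A player who deters defection must be able to punish it, and that ability takes memory. If strategies are finite automata and every state has a price, a punishment that is never carried out will be discarded. Cooperative machines can avoid this by carrying out the punishment at the start: they defect for $N$ periods, as a kind of password, and cooperate afterwards.

\citet[Proposition~4]{mj2026} prove that no other design tolerates a higher price. In the model of Section~\ref{sec:model}, the largest cost per state at which a Nash equilibrium ends in mutual cooperation is
\[
\lambda_2=\max_{N\ge1}\frac{N(R-P)-(T-R)}{N(N+1)}.
\]
The hard direction is the upper bound, which must cover machines of every size and shape. Their proof uses lemmas on best responses and machine sizes, invokes a structure theorem for equilibrium play, and then specializes that theorem to a cooperative cycle.

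Our aim is to prove the formula directly from the definitions. We take a shortest input word that leads the smaller machine to lasting cooperation. This word must visit every state, and it must answer every defection by a defection, since otherwise the other player could save a state. A constant defector therefore keeps advancing through the word, and its payoff gives the bound.

The whole proof is in Section~\ref{sec:main}. Section~\ref{sec:other}, which that proof does not use, extends the idea to settle the two conjectures of \citet{mj2026}.

\section{Related Work}

\citet{rubinstein1986} introduced the game in which players choose automata and prefer fewer states, together with semi-perfect equilibrium. Under lexicographic preferences, he showed that a semi-perfect cycle in the Prisoner's Dilemma consists either of mutual defection or of the outcomes $(C,D)$ and $(D,C)$. \citet{abreu1988} described the Nash equilibria: the machines have equal size, and their play divides into phases in which the use of states and the pairing of actions are tightly constrained. Their Theorem~$1^*$ is the result invoked by \citet{mj2026}. Chapter~9 of \citet{osborne1994} gives a textbook account of this theory. Linear state costs also appear in the evolutionary analysis of \citet{cooper1996} and the mixed-strategy folk theorem of \citet{hernandez2010}.

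Two devices below come from the theory of Abreu and Rubinstein. One is to build a response with a state for each visited state of the opponent. The other is to merge two states that have the same output but read different inputs. Our contribution is to apply them to a shortest password instead of the equilibrium play, which removes the need to establish the phase structure of that play.

The password machine, the alternator and the final comparison with a constant defector are taken from \citet{mj2026}, and our sufficiency arguments are condensed versions of theirs. Punishing at the outset goes back to \citet{abreu1988}. Distinguishing states by their future outputs is standard; see, for example, \citet[Proposition~5.1]{chen2010}. So is the use of a potential function for average payoffs, which appears in Lemma~\ref{lem:switch}.

\section{Model and Equilibrium Concepts}\label{sec:model}

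In periods $t=0,1,\ldots$, two players each choose $C$ or $D$ and receive
\[
\begin{array}{c|cc}
 & C & D \\\hline
C & R,R & S,T \\
D & T,S & P,P
\end{array}
\qquad\text{where } T>R>P>S \text{ and } 2R>T+S.
\]
A \emph{machine} $M$ has a finite set of $|M|$ states, an initial state, an output in $\{C,D\}$ at each state, and a next state for each state and action of the opponent. We say that a state \emph{cooperates} or \emph{defects} according to its output. The one-state machines are $M_C$ and $M_D$.

The play of a pair $(M_1,M_2)$ is eventually periodic. Player $i$ \emph{earns} the long-run average $v_i$ of their stage payoffs and has utility $v_i-\lambda|M_i|$, where $\lambda\ge0$. The pair \emph{yields} $v=(v_1,v_2)$. Every outcome other than $(C,C)$ has total payoff below $2R$, so a pair yields $(R,R)$ exactly when it plays $(C,C)$ from some period on.

\begin{definition}
A pair of machines is a Nash equilibrium (NE) if no player obtains a higher utility from another machine. It is a semi-perfect equilibrium (SPE) if, for every period of its play, the two machines restarted from their states in that period, with all states retained, form an NE.
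\end{definition}

Following \citet{mj2026}, let $\lambda_2$ be the supremum of the costs at which some NE yields $(R,R)$. Let $\lambda_3$ and $\lambda_4$ be the suprema of the costs at which some SPE, respectively some NE, yields a payoff other than $(P,P)$.

\section{Threshold Results}

\subsection{Mutual cooperation in Nash equilibrium: $\lambda_2$}\label{sec:main}

\begin{proposition}[The cooperation threshold; \citealp{mj2026}]\label{prop:main}
For $\lambda\ge0$, some NE yields $(R,R)$ if and only if
\[
\lambda\le\max_{N\in\mathbb Z_{>0}}g(N),\qquad g(N)=\frac{N(R-P)-(T-R)}{N(N+1)}.
\]
In particular, $\lambda_2$ equals this maximum.
\end{proposition}

\begin{proof}
The maximum exists and is positive, since $g(N)$ is eventually positive and tends to zero. Put $b_N=(NP+T)/(N+1)$. For $N\ge1$, the inequality $\lambda\le g(N)$ is equivalent to
\begin{equation}\label{eq:key}
R-\lambda(N+1)\ \ge\ b_N-\lambda.
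\end{equation}

\emph{Sufficiency.} Let $N\ge1$ satisfy \eqref{eq:key}, so that $b_N\le R$. Take the machine with states $0,\ldots,N$ that starts at $0$ and cooperates only at $N$. It moves from $k$ to $\min(k+1,N)$ if the opponent matches its action, and to $0$ otherwise. Two copies yield $(R,R)$, with utility $R-\lambda(N+1)$ each.

A response must collect $P$ at least $N$ times before its first $T$, and again between any two $T$'s. Hence the periods other than $(C,C)$ pay it at most $b_N$ on average. If $(C,C)$ never occurs, its utility is at most $b_N-\lambda$. Otherwise, the first $(C,C)$ directly follows $N$ periods of $(D,D)$. The response's states in these $N+1$ periods are distinct, because under constant input $D$ they first produce $C$ after $N,N-1,\ldots,0$ steps. Its utility is then at most $R-\lambda(N+1)$. In neither case does it gain.

\emph{Necessity.} We may assume $\lambda>0$. Take an NE yielding $(R,R)$, labelled so that $|M_2|\le|M_1|$. No machine smaller than $M_1$ earns $R$ against $M_2$, as player~1 would prefer it.

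Call a finite input word a \emph{password} if it takes $M_2$ to a state from which constant input $C$ produces constant output $C$. The equilibrium play supplies one. Let $a_0\cdots a_{N-1}$ be a shortest password, and let $q_0,\ldots,q_N$ be the states of $M_2$ along it. These are distinct, since a loop could be cut out. Let $K$ be the machine with states $0,\ldots,N$ that starts at $0$, outputs $a_k$ at $k<N$ and $C$ at $N$, and always moves from $k$ to $\min(k+1,N)$. It earns $R$ against $M_2$, so
\[
N+1\le|M_2|\le|M_1|\le|K|=N+1.
\]
Thus $|M_1|=N+1$, and $q_0,\ldots,q_N$ are all the states of $M_2$.

We claim that $a_k=D$ whenever $q_k$ defects. (Here $k<N$, as $q_N$ cooperates.) If not, states $k$ and $N$ of $K$ both output $C$, but against $M_2$ the first reads only $D$ and the second reads only $C$. Delete state $N$, redirect the transitions into it to $k$, and let $k$ stay in place on input $C$. The play is unchanged, so a machine with $N$ states earns $R$, a contradiction.

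Against $M_D$, therefore, $M_2$ moves from each defecting state $q_k$ to $q_{k+1}$. It cooperates at least once in every $N+1$ consecutive periods, so $M_D$ earns at least $b_N$. Since player~1 does not prefer $M_D$, inequality \eqref{eq:key} holds. For $N=0$ it would say $R\ge T$, so $N\ge1$ and $\lambda\le g(N)$.
\end{proof}

\subsection{The disappearance of non-defection outcomes: $\lambda_3$ and $\lambda_4$}\label{sec:other}

We now turn to the conjectures of \citet[Section~5]{mj2026}. Write
\[
\lambda_{\mathrm{alt}}=\min\left\{\frac{T-R}{2},\ \frac{T+S}{2}-P\right\}.
\]

\begin{proposition}[Exact non-defection thresholds]\label{prop:other}
Let $\lambda>0$. Some SPE yields $v\ne(P,P)$ if and only if $\lambda\le\lambda_{\mathrm{alt}}$. Some NE yields $v\ne(P,P)$ if and only if $\lambda\le\max\{\lambda_2,\lambda_{\mathrm{alt}}\}$. Consequently,
\[
\lambda_3=\max\{0,\lambda_{\mathrm{alt}}\},\qquad \lambda_4=\max\{\lambda_2,\lambda_{\mathrm{alt}}\}.
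\]
\end{proposition}

For the next two lemmas, fix $\lambda>0$ and an NE yielding $v\ne(P,P)$, and let $\{i,j\}=\{1,2\}$. View $M_j$ as a directed graph with an edge for each state and input, weighted by the stage payoff of player $i$. A \emph{lasso} is a walk $q_0,\ldots,q_m$ from the initial state, with inputs $a_0,\ldots,a_{m-1}$, in which $q_0,\ldots,q_{m-1}$ are distinct and $q_m=q_r$ for some $r<m$. Its \emph{value} is the mean weight of its cycle. Player $i$ earns this value with the $m$-state \emph{counter} that plays $a_0,\ldots,a_{r-1}$ and then repeats $a_r,\ldots,a_{m-1}$.

If $a_k=a_l$ while $q_k$ and $q_l$ have different outputs, states $k$ and $l$ of the counter can be \emph{merged} without changing the play. The merged state moves as $k$ did on the output of $q_k$, and as $l$ did on the output of $q_l$.

Call a lasso \emph{good} if its value is at least $v_i$. Call it \emph{matching} if every $a_k$ equals the output of $q_k$, and \emph{opposing} if none does.

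\begin{lemma}[Good lassos]\label{lem:lasso}
The machines have a common size $n\ge2$, each uses both outputs, and $v_1,v_2\ge P+\lambda$. Every good lasso in $M_j$ visits all $n$ states, has value $v_i$, and is matching or opposing. Every edge of $M_j$ used in the eventual cycle of play lies on the cycle of a good lasso.
\end{lemma}

\begin{proof}
The eventual play traces a closed walk in $M_j$. It splits into simple cycles, and $v_i$ is a weighted average of their means. A shortest path to any of these cycles completes it to a lasso, so each machine has a good lasso.

For any good lasso with $m$ states, the counter gives $|M_i|\le m\le|M_j|$. This holds for both players, so all these numbers equal some $n$. No value then exceeds $v_i$, or its counter would be a profitable deviation. Hence all the simple cycles above have mean $v_i$, which proves the last assertion.

Against a machine with constant output, $M_D$ is the unique utility-maximizing response. Such a machine would therefore force $n=1$ and then $M_1=M_2=M_D$, contrary to $v\ne(P,P)$. So both outputs occur and $n\ge2$. As $M_D$ earns at least $P$, we obtain $v_i\ge P+\lambda$. Finally, the counter of a good lasso admits no merge, so no input on the lasso is used at both a cooperating and a defecting state. There are only two inputs, so the lasso is matching or opposing.
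\end{proof}

\begin{lemma}[Changing one action]\label{lem:switch}
Suppose that a good lasso $L$ has $r=0$ or begins with an edge of weight $T$. Then $L$ is opposing. If also $v_1+v_2=T+S$, then $\lambda\le\lambda_{\mathrm{alt}}$.
\end{lemma}

\begin{proof}
Let $L$ lie in $M_j$ and have edge weights $w_0,\ldots,w_{n-1}$. Define $h(q_k)=\sum_{l<k}(w_l-v_i)$ for $0\le k\le n$. This is consistent at $q_n=q_r$, since $L$ has value $v_i$. By hypothesis $q_n=q_0$ or $h(q_1)\ge h(q_0)$, so $h$ attains its maximum at some $q_{k+1}$ with $0\le k<n$. Then $w_k\ge v_i>P$, so $q_k$ cooperates.

Change the input at $q_k$, keep the input $a_l$ at every other $q_l$, and let $L'$ be the lasso traced by this rule. Each unchanged edge $q\to q'$ has weight $v_i+h(q')-h(q)$. By the choice of $k$, the new edge $q_k\to q'$ has weight at least $v_i+h(q')-h(q_k)+\delta$, where $\delta=T-R$ if $L$ is matching and $\delta=R-T$ if $L$ is opposing. Summing around the cycle of $L'$ shows that its value $v'$ satisfies
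\[
v'\ge v_i+f\delta,
\]
where $f$ is the reciprocal of the cycle length if the cycle contains $q_k$, and $f=0$ otherwise.

A matching lasso has no edge of weight $T$. So if $L$ were matching, it would have $r=0$, and the new rule would return to $q_k$. This gives $f>0$ and $v'>v_i$, contradicting Lemma~\ref{lem:lasso}. Hence $L$ is opposing.

Now $L'$ has input $C$ at $q_k$ and at each defecting state that it visits. It either misses a state of $M_j$ or admits a merge, so player $i$ can earn $v'$ with fewer than $n$ states. Therefore
\[
\lambda\le v_i-v'\le f(T-R).
\]
Assume $v_1+v_2=T+S$. If $f\le1/2$, then $\lambda\le(T-R)/2$. If $f=1$, the cycle of $L'$ is a $(C,C)$ loop and $\lambda\le v_i-R$. Adding $\lambda\le v_j-P$ gives $2\lambda\le T+S-R-P<T-R$. Lastly, $v_1,v_2\ge P+\lambda$ gives $\lambda\le(T+S)/2-P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
\emph{Sufficiency.} Let $0<\lambda\le\lambda_{\mathrm{alt}}$. The \emph{alternator} has a cooperating state $c$, which always moves to $d$, and a defecting state $d$, which moves to $c$ on input $C$ and stays in place on input $D$. Two copies started in different states each earn $(T+S)/2>P$. The simple cycles of the alternator have means $P$, $(R+S)/2$ and $(T+S)/2$, so no response earns more. The one-state responses earn $P$ and $(R+S)/2$, losing at least the $\lambda$ they save. This holds from either state, so the pair is an SPE, and hence an NE. Proposition~\ref{prop:main} supplies an NE when $\lambda\le\lambda_2$.

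\emph{Necessity for SPE.} Restart an SPE yielding $v\ne(P,P)$ in any period of its eventual cycle. By Lemma~\ref{lem:lasso}, the first edge now played in $M_2$ lies on the cycle of a good lasso, which thus has $r=0$. By Lemma~\ref{lem:switch}, this lasso is opposing. The players' actions therefore differ in every period of the cycle, as in \citet{rubinstein1986}. Hence $v_1+v_2=T+S$, and Lemma~\ref{lem:switch} gives $\lambda\le\lambda_{\mathrm{alt}}$.

\emph{Necessity for NE.} Take an NE yielding $v\ne(P,P)$, and suppose first that some $M_j$ has a matching good lasso. Then $P<v_i\le R$, so the cycle of this lasso contains a cooperating state. On input $D$, every defecting state of $M_j$ advances along the lasso, so $M_D$ earns at least $b_{n-1}$. Thus \eqref{eq:key} holds with $N=n-1$, and $\lambda\le\lambda_2$.

Otherwise every good lasso is opposing, and Lemma~\ref{lem:lasso} gives $v_1+v_2=T+S$. It remains to find a lasso to which Lemma~\ref{lem:switch} applies. If there were none, both initial states would defect and every good lasso would have $r>0$. Since $v\ne(P,P)$, one of the machines leaves its initial state on input $D$. Take that edge, and from its endpoint follow a good lasso of that machine, which visits every state. As $r>0$, this produces a lasso with the same cycle. It is good but begins with $(D,D)$, a contradiction. So $\lambda\le\lambda_{\mathrm{alt}}$.

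At $\lambda=0$, two grim triggers (which cooperate until the opponent defects and then defect forever) form an SPE yielding $(R,R)$. The formulas for $\lambda_3$ and $\lambda_4$ follow.
\end{proof}

\section{Future Directions}

The proof of Proposition~\ref{prop:main} needs linearity of the cost only to rewrite \eqref{eq:key} in terms of $g$. If both players pay $\kappa(|M|)$ for a strictly increasing function $\kappa$, the same argument shows that some NE yields $(R,R)$ exactly when $\kappa(N+1)-\kappa(1)\le R-b_N$ for some $N\ge1$. It does rely on long-run averages, under which changing the password has no effect on the payoff. Finding the corresponding thresholds under discounting, or for mixtures of machines, would require further arguments.

\end{document}
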